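\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{\LARGE Slow Convergence of Distributed Consensus with Asymmetric Weights in Regions Without Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric weights chosen from the bearings of a node's neighbors give a size-independent consensus rate on rectangular lattices. We ask what the same design does in a region of another shape. On a slightly perturbed lattice that fills a square, we prove that the rate remains size-independent. In a disc with $N$ nodes, an arbitrarily small random perturbation makes the rate $\exp(-\Theta(N^{1/6}))$, far below that of equal symmetric weights. For smooth convex regions we find the exact exponent and the limit law of the logarithm of the rate. The cause is a random potential that forms along the boundary. A design that uses range as well as bearing avoids this potential and has rate of order $N^{-1/2}$ in the disc.
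\end{abstract}

\section{Introduction}
In linear consensus, the agents of a network repeatedly replace their states by weighted averages of nearby states. The weights determine how quickly the states agree. The best symmetric weights can be found by convex optimization~\cite{XB}, but on two-dimensional geometric graphs with $N$ nodes their convergence rate is only of order $1/N$~\cite{LZ}.

Hao and Barooah~\cite{HB} showed that on a rectangular lattice a constant bias along each axis keeps the rate bounded away from zero. They extended the design to geometric graphs by letting each node weigh a neighbor according to its bearing. Their simulations, on perturbed lattices and other random graphs, show a large gain over symmetric weights. All of these planar networks fill a square, and the favored direction points at one of its corners.

Asymmetry is known to have costs in other settings. It can destabilize higher-order consensus~\cite{TBS}, and directed graphs with opposing drifts can be exponentially slow~\cite{EPP}. A biased walk on a percolation cluster is delayed by dead ends~\cite{BGP}. The graphs studied here have no holes or long dead ends, and all their nodes favor the same direction.

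The closest earlier work concerns random walks in random environment. Sinai~\cite{Sinai} showed that a walk on the line with centered random drifts is trapped by a Brownian potential. Bovier and Faggionato~\cite{BF} related its small eigenvalues to the depths of the valleys. Bolthausen and Goldsheid~\cite{BG} extended Sinai's theorem to strips of fixed width with independent, identically distributed layers. Le Doussal and Monthus~\cite{LM} studied the largest barrier of a Brownian potential plus a parabola by renormalization methods. In each of these works the model is one-dimensional, or of bounded width, from the start.

In this paper we ask whether the bearing design needs the corner. We take a square lattice, displace each node slightly and at random, and keep the nodes that belong to a large region. For a square, the rate $R$ stays bounded below. For a disc, $N^{-1/6}\log(1/R)$ converges in distribution to a positive random variable. Thus the same local rule on the same local geometry can be size-independent or slower than every power of $N$. We obtain the corresponding limit law for every smooth convex region whose boundary has a contact of order $p>1$ with its tangent at the most favored point.

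The main step is to extract a one-dimensional potential from a nonreversible chain of unbounded width with a curved boundary. The products of random matrices used in~\cite{BG} require a fixed width and stationary layers, so we construct the potential by a fixed point argument instead. The limiting potential in the disc is the one studied in~\cite{LM}.

Section~\ref{sec:stat} states the problem. Section~\ref{sec:square} treats the square and Section~\ref{sec:smooth} treats smooth regions. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Problem statement}\label{sec:stat}
Let $W$ be a primitive stochastic matrix on a set $\V$ of $N$ nodes. The protocol $X(t+1)=WX(t)$ has convergence rate
\[
R=1-\max\{|\lambda|:\lambda\neq1\text{ is an eigenvalue of }W\}.
\]
Our starting point is the following result.

\begin{theorem}[\cite{HB}]
On a rectangular lattice, give the two directions of each axis fixed, unequal, positive weights with total at most one, and put the remainder on the diagonal. Then $R$ is bounded below by a positive constant independent of $N$.
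\end{theorem}

We take $\V\subset\Z^2$ and place node $x$ at $\hat x=x+\delta\xi_x$, where $0\le\delta\le1/20$ and $\xi_x=(\xi_{x,1},\xi_{x,2})$. The variables $\xi_{x,i}$ are independent and have a common nonconstant law on $[-1,1]$. Nodes within distance $6/5$ communicate. These are exactly the lattice neighbors, written $x\sim y$. Let $\theta_{xy}$ be the direction of $\hat y-\hat x$.

\begin{definition}
The \emph{bearing design} with weight function $g$ is
\begin{equation}\label{eq:design}
w_{xy}=g(\theta_{xy}),\qquad w_x=\sum_{y\sim x}w_{xy},\qquad
W_{xy}=\frac{w_{xy}}{2w_x}\ \ (y\sim x),\qquad W_{xx}=\frac12 .
\end{equation}
\end{definition}
This is the rule of~\cite{HB} with a self-weight added. The self-weight removes the eigenvalue $-1$ that a bipartite graph would otherwise have.

We assume that $g$ is positive, continuous, $2\pi$-periodic and piecewise $C^2$, that
\[
g(\pi/2-\theta)=g(\theta),\qquad \beta:=\log\frac{g(0)}{g(\pi)}>0,
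\]
and that $\log[g(\theta)/g(\theta+\pi)]$ has a nonzero one-sided derivative at $0$. The function of~\cite{HB} satisfies these conditions for every $\varepsilon\in(0,1)$. It equals $(1+\varepsilon)/4$ on $[0,\pi/2]$ and $(1-\varepsilon)/4$ on $[\pi,3\pi/2]$, and is linear in between.

We use the coordinates $u=x_1-x_2$ and $v=x_1+x_2$. We call $v$ the \emph{height} and the sets of constant $u$ \emph{columns}. An edge changes both coordinates by $\pm1$, and the design favors higher neighbors.

\begin{definition}
A compact convex set $\Omega\subset\R^2$ with nonempty interior and $C^1$ boundary is \emph{smooth of order} $p\in(1,\infty)$ if the origin is its only highest point and its boundary near the origin is $v=-\varphi(u)$, where $\varphi(u)/|u|^p\to b\in(0,\infty)$ as $u\to0$.
\end{definition}
Discs and ellipses have $p=2$. For such a region we let $\V$ be the set of lattice points in any translate of $n\Omega$, so that $N\asymp n^2$. After a lattice translation, the highest point of this translate is within distance one of the origin. The problem is to find the behavior of $R$ as $n\to\infty$ with $\delta$ fixed.

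A superscript $0$ refers to the case $\delta=0$. The conductances $c_{xy}=e^{\beta v(x)}w^0_{xy}$ are symmetric in $x$ and $y$. Hence $W^0$ is reversible with respect to $m^0(x)=e^{\beta v(x)}w^0_x$, with Dirichlet form
\[
\D(f)=\frac12\sum_{\{x,y\}:\,x\sim y}c_{xy}\,(f(x)-f(y))^2 .
\]
Since $g$ is Lipschitz,
\begin{equation}\label{eq:close}
w_{xy}=w^0_{xy}(1+a_{xy}),\qquad |a_{xy}|\le C\delta,\qquad |W_{xy}-W^0_{xy}|\le C\delta W^0_{xy}.
\end{equation}
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, on $\delta$ or on the displacements. ``Small $\delta$'' means $\delta\le\delta_0$, where $\delta_0>0$ depends only on $g$, the region and the law of $\xi$. Expectation over the displacements is $\Ex$. For the Markov chain started at $x$ we write $P_x$ and $E_x$. Its hitting times are $\tau$ and its return times are $\tau^+$.

\section{Fast consensus on perturbed square lattices}\label{sec:square}
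Call $S\subset\V$ \emph{$\ell$-attracting} if every node outside $S$ is joined, by a path of at most $\ell$ edges, either to $S$ or to a higher node.

\begin{lemma}\label{lem:hardy}
If $\V$ is finite and $S$ is $\ell$-attracting, then for every $f:\V\to\R$,
\[
\sum_{x\in\V}e^{\beta v(x)}f(x)^2\le C_\ell\Big(\D(f)+\sum_{x\in S}e^{\beta v(x)}f(x)^2\Big),
\]
where $C_\ell$ depends only on $\ell$ and $g$.
\end{lemma}

The highest corner of a square is by itself $1$-attracting. This gives the following result.

\begin{theorem}\label{thm:square}
Let $\V=\{1,\dots,n\}^2$, $n\ge2$. For small $\delta$ and every choice of displacements, the bearing design satisfies $R\ge c$.
\end{theorem}

\section{Slow consensus in smooth regions}\label{sec:smooth}
The bias keeps the Markov chain close to the upper boundary. We first describe its invariant measure there, and then deduce the rate.

\subsection{Half-strip approximation}
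Let $I\subset\Z$ be an interval with at least two elements. Let $(h_k)_{k\in I}$ be integers with $h_k\equiv k\pmod 2$ and $|h_{k+1}-h_k|=1$. The \emph{half-strip} with profile $h$ consists of the nodes $(k,j)$, $k\in I$, $j\ge0$, where $(k,j)$ has $u=k$ and $v=h_k-2j$. The \emph{top nodes} $(k,0)$ form a path. We equip the half-strip with displacements and the weights~\eqref{eq:design}. We consider only profiles with
\begin{equation}\label{eq:slope}
|h_k-h_l|\le\eta|k-l|+2\qquad(k,l\in I).
\end{equation}

\begin{lemma}\label{lem:local}
There are $\eta\in(0,1]$ and $\gamma>0$, depending only on $g$, with the following property. For small $\delta$, each half-strip satisfying~\eqref{eq:slope}, with any displacements, can be assigned numbers $t_k$ ($k,k+1\in I$) such that:
\begin{enumerate}
\item $|t_k|\le C\delta$. The assignment commutes with lattice translations, and the reflection $u\mapsto-u$ replaces $t_k$ by $-t_{-k-1}$.
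\item If two half-strips have the same nodes and displacements in the columns within distance $r\ge1$ of $k$, their values of $t_k$ differ by at most $C\delta e^{-\gamma r}$.
\item If $I$ is finite and $V_{k+1}-V_k=-\beta(h_{k+1}-h_k)-t_k$, then the chain on the half-strip has a positive invariant measure $m$ with
\begin{equation}\label{eq:m}
m(k,0)\ge ce^{-V_k},\qquad m(k,j)\le Ce^{-V_k-\beta j}.
\end{equation}
\end{enumerate}
\end{lemma}

Now let $\Omega$ be smooth of order $p$. Let $h_k$ be the largest height of a node of $\V$ in column $k$. Fix $\omega>0$ so small that $|\varphi'|\le\eta$ on $[-2\omega,2\omega]$ and that, for large $n$, $\V$ contains every $(k,j)$ with $|k|\le\omega n$ and $0\le j\le\omega n+2$. In these columns $h_k$ lies less than $2$ below the boundary. Hence~\eqref{eq:slope} holds, the odd number $h_{k+1}-h_k$ is $\pm1$, and
\begin{equation}\label{eq:h}
h_k=-n\varphi(k/n)+O(1).
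\end{equation}
Let $\Sigma$ be the half-strip with this profile on $|k|\le\omega n$. Let $V$ be its \emph{potential} from Lemma~\ref{lem:local}, with $V_0=0$. Put
\[
L=n^{2(p-1)/(2p-1)},\qquad\text{so that}\qquad n(L/n)^p=\sqrt L .
\]
Let $B$ be a standard two-sided Brownian motion.

\begin{lemma}\label{lem:clt}
For small $\delta>0$ there are numbers $\sigma\in[c\delta,C\delta]$ and $\zeta\in[-C\delta,C\delta]$, which do not depend on $\Omega$, such that
\begin{equation}\label{eq:clt}
L^{-1/2}V_{\lfloor Ls\rfloor}\ \Longrightarrow\ \sigma B(s)+b(\beta-\zeta)|s|^p
\end{equation}
in distribution, locally uniformly in $s\in\R$. Moreover, with probability tending to one,
\begin{equation}\label{eq:rough}
\tfrac12\beta n\varphi(k/n)-2n^{2/3}\le V_k\le2\beta n\varphi(k/n)+2n^{2/3}\qquad(|k|\le\omega n).
\end{equation}
\end{lemma}

\subsection{Convergence rate}
Put $\varphi_*=\min\varphi(\pm\omega)$, and fix $\omega'\in(0,\omega)$ with $\max\varphi(\pm\omega')\le\varphi_*/8$. Let $S$ be the set of top nodes with $|k|\le\omega'n$. The largest barriers of the potential and of its normalized limit are
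\begin{align*}
H_n&=\max_{-\omega'n\le k_1\le k\le k_2\le\omega'n}\big[V_k-\max(V_{k_1},V_{k_2})\big],\\
\mathcal H_p&=\sup_{s_1\le s\le s_2}\big[Y(s)-\max(Y(s_1),Y(s_2))\big],\qquad Y(s)=B(s)+|s|^p .
\end{align*}
This is the critical height that governs the spectral gap of reversible chains at low temperature~\cite{HS}.

\begin{lemma}\label{lem:barrier}
Almost surely $0<\mathcal H_p<\infty$. For small $\delta>0$, $H_n/\sqrt L\Rightarrow\kappa\mathcal H_p$, where
\begin{equation}\label{eq:kappa}
\kappa=\Big(\frac{\sigma^{2p}}{b(\beta-\zeta)}\Big)^{1/(2p-1)} .
\end{equation}
\end{lemma}

The next lemma controls the rest of the region. The one after it turns hitting estimates into eigenvalue estimates without reversibility.

\begin{lemma}\label{lem:attract}
For large $n$, the set $S$ is $\ell$-attracting with $\ell$ independent of $n$. In particular, the graph is connected. For small $\delta$, $E_x\tau_S^+\le Cn$ for every $x\in\V$.
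\end{lemma}

\begin{lemma}\label{lem:eig}
Let $W$ be an irreducible stochastic matrix of order $N\ge2$ with diagonal entries at least $1/2$.
\begin{enumerate}
\item If some node $o$ has $\max_xE_x\tau_o\le T$, then $R\ge1/(2NT)$.
\item Let $A_1,A_2$ be disjoint sets and $x_i\in A_i$. Suppose that for $i=1,2$ the chain started at $x_i$ leaves $A_i$ before returning to $x_i$ with probability at most $q$. Then $R\le6Nq$.
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be smooth of order $p$, and fix a small $\delta>0$. With probability tending to one, the bearing design satisfies $|\log(1/R)-H_n|\le C\log n$. Consequently
\[
n^{-(p-1)/(2p-1)}\,\log\frac1R\ \Longrightarrow\ \kappa\,\mathcal H_p ,
\]
with $\kappa\asymp\delta^{2p/(2p-1)}$ given by~\eqref{eq:kappa}. In a disc or an ellipse, $N^{-1/6}\log(1/R)$ converges in distribution to an almost surely positive and finite limit.
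\end{theorem}

\begin{remark}
Weight $1/8$ on every edge gives $R\ge c/N^2$ on any connected graph of maximum degree four. Theorem~\ref{thm:main} therefore makes the bearing design eventually slower than equal weights, by more than any power of $N$.

The exponent has a simple reading. Along $k$ columns of the boundary of a disc, the displacements add a random term of size $\delta\sqrt k$ to the potential, while curvature adds $k^2/n$. The two balance at a barrier of size $\delta^{4/3}n^{1/3}$. At a corner the confining term is linear in $k$ and dominates. The barrier scale in the disc exceeds one only when $n$ is of order $\delta^{-4}$ or more, so the theorem concerns large networks.
\end{remark}

\subsection{Weight design with range measurements}
A node that also knows the distance to each neighbor can replace $g(\theta_{xy})$ in~\eqref{eq:design} by
\begin{equation}\label{eq:range}
w_{xy}=\exp\big(\tfrac12\beta\,v(\hat y-\hat x)\big).
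\end{equation}
The two designs give the same matrix when $\delta=0$, and their entries differ by $O(\delta)$ in general. Under~\eqref{eq:range}, however, $\log(w_{xy}/w_{yx})$ sums to zero around every cycle, so the effects of the displacements cannot accumulate.

\begin{theorem}\label{thm:range}
Let $\Omega$ be smooth of order $p$. For large $n$, every $\delta\le1/20$ and every choice of displacements, the design~\eqref{eq:range} satisfies $R\asymp n^{-2(p-1)/p}$. In a disc, $R\asymp N^{-1/2}$.
\end{theorem}

\section{Conclusions and Future work}\label{sec:conc}
The size-independent rate of the bearing design depends on the shape of the region. It survives small displacements in a square. In a disc the rate is of order $N^{-1/2}$ on the exact lattice and $\exp(-\Theta(N^{1/6}))$ on a randomly perturbed one. Range measurements restore the polynomial rate.

Our proofs need small bounded displacements and nearest-neighbor communication. They do not cover the Gaussian displacements, longer ranges, Delaunay graphs or random geometric graphs simulated in~\cite{HB}. It also remains to study three dimensions, where the boundary is a surface and the reduction to a potential on a line is not available.

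\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hardy}]
Concatenating the given paths joins each $x$ to $S$ by a path $x=x_0,\dots,x_r$ with $v(x_i)\ge v(x)+i/\ell-\ell-1$. Write $f(x)$ as $f(x_r)$ plus the increments along this path. The Cauchy--Schwarz inequality with weights $e^{\beta i/(2\ell)}$ gives
\[
e^{\beta v(x)}f(x)^2\le C_\ell\sum_{i<r}e^{-\beta i/(2\ell)}e^{\beta v(x_i)}\big(f(x_i)-f(x_{i+1})\big)^2
+C_\ell\, e^{-\beta r/(2\ell)}e^{\beta v(x_r)}f(x_r)^2 .
\]
A given node occurs as $x_i$ for at most $(2i+1)^2$ starting points $x$. Summing over $x$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:local}]
\emph{The equations.} We look for an invariant measure of the form
\[
m(x)=w_x\,e^{-V_k-2\beta j}\,(1+f(x)),\qquad x=(k,j),\qquad f(k,0)=0,
\]
with $V$ related to $t$ as in part 3. The unknown in column $k$ is $z_k=(t_k,f(k,\cdot))$, with Hilbert norm
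\[
\|z_k\|^2=t_k^2+\sum_{j\ge1}e^{-2\beta j}f(k,j)^2 .
\]
If $k$ is the last column, the coordinate $t_k$ is omitted. Put $\|z\|_\infty=\sup_k\|z_k\|$.

Let $\mathsf E_k$ be the set of edges $e=(x,y)$ with $x$ in column $k$ and $y$ in column $k+1$. For such an edge, $2[m(y)W_{yx}-m(x)W_{xy}]=e^{-V_k}J_e$, where
\[
J_e=e^{-\beta h_k}c_e\big[(1+a_{yx})e^{t_k}(1+f(y))-(1+a_{xy})(1+f(x))\big].
\]
Define $\Phi_k(z,a)$, in the same space as $z_k$, by giving it the $t$-coordinate $\sum_{e\in\mathsf E_k}J_e$ and, at $x=(k,j)$ with $j\ge1$, the coordinate
\[
e^{2\beta j}\Big[e^{\beta(h_{k-1}-h_k)-t_{k-1}}\sum_{e\in\mathsf E_{k-1},\,e\ni x}J_e-\sum_{e\in\mathsf E_k,\,e\ni x}J_e\Big].
\]
Terms that refer to absent columns are omitted. The equation $\Phi=0$ says that the net current vanishes across each $\mathsf E_k$ and at each node below the top. Summing over a column shows that it then vanishes at the top node too, so $m$ is invariant.

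Write $\Phi(z,a)=Az+\Phi(0,a)+Q(z,a)$, where $A$ is the derivative in $z$ at $(0,0)$. At depth $j$ we have $e^{-\beta h_k}c_e\asymp e^{-2\beta j}$, and $J_e$ is affine in $f$. Hence $\|\Phi(0,a)\|_\infty\le C\delta$, $Q(0,a)=0$, and for $\|z\|_\infty,\|z'\|_\infty\le\rho\le1$,
\begin{equation}\label{eq:Q}
\|Q_k(z,a)-Q_k(z',a)\|\le C(\rho+\delta)\max_{|l-k|\le1}\|z_l-z'_l\| .
\end{equation}

\emph{The inverse of $A$.} For $e=(x,y)\in\mathsf E_k$ put $\nabla_ez=t_k+f(y)-f(x)$. The derivative of $J_e$ is $e^{-\beta h_k}c_e\nabla_ez$. For $z,z'$ supported in finitely many columns it follows that
\begin{equation}\label{eq:form}
\sum_ke^{\beta h_k}\langle(Az)_k,z'_k\rangle=\sum_ec_e\,\nabla_ez\,\nabla_ez' .
\end{equation}
The edges of $\mathsf E_k$ form a one-sided infinite path whose first two nodes are the two top nodes. Its $i$th edge has $c_e\asymp e^{\beta h_k-\beta i}$, and the nodes of depth $j$ have indices $2j$ and $2j+1$. Let $\psi$ equal $f$ on column $k$ and $t_k+f$ on column $k+1$. Then $\psi$ vanishes at $(k,0)$, so Young's convolution inequality gives
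\[
\sum_ie^{-\beta i}\psi_i^2\le C\sum_ie^{-\beta i}(\psi_{i+1}-\psi_i)^2 .
\]
The left side controls $t_k^2=\psi(k+1,0)^2$ and the squared norms of $f$ in both columns. Thus~\eqref{eq:form} with $z'=z$ is at least $c\sum_ke^{\beta h_k}\|z_k\|^2$. It is also at most $C$ times this sum.

The block tridiagonal operator $\tilde A_{kl}=e^{\beta(h_k-h_l)/2}A_{kl}$ is therefore self-adjoint on square-summable sequences. Its spectrum lies in an interval $[c_1,C_1]$, $c_1>0$, that depends only on $g$. We use the polynomial argument of~\cite{DMS}. In the series $\tilde A^{-1}=C_1^{-1}\sum_{r\ge0}(1-\tilde A/C_1)^r$, only terms with $r\ge|k-l|$ contribute to block $(k,l)$. So $\|(\tilde A^{-1})_{kl}\|\le Ce^{-3\gamma|k-l|}$ for some $\gamma=\gamma(g)>0$. Take $\eta=\min(1,2\gamma/\beta)$. By~\eqref{eq:slope}, undoing the conjugation gives an inverse of $A$ on bounded sequences with
\begin{equation}\label{eq:inv}
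\|(A^{-1})_{kl}\|\le Ce^{-2\gamma|k-l|}.
\end{equation}

\emph{Part 1.} By~\eqref{eq:Q} and~\eqref{eq:inv}, for small $\delta$ the map $z\mapsto-A^{-1}(\Phi(0,a)+Q(z,a))$ is a contraction of a ball of fixed small radius. Its fixed point is the only zero of $\Phi$ in that ball, and it satisfies
\begin{equation}\label{eq:lin}
\|z\|_\infty\le C\delta,\qquad\|z-\dot z\|_\infty\le C\delta^2,\qquad\text{where }\dot z=-A^{-1}\Phi(0,a).
\end{equation}
Translations preserve the vanishing of the currents. So does the reflection, because $g(\pi/2-\theta)=g(\theta)$. Uniqueness now gives part 1.

\emph{Part 2.} Regard the solution $z'$ of the second half-strip as a vector for the first, by deleting coordinates or adding zeros. Then $\Phi_l(z',a)$ vanishes for $|l-k|<r$ and has norm at most $C\delta$ elsewhere. Also
\[
z'-z=A^{-1}\big(\Phi(z',a)-Q(z',a)+Q(z,a)\big).
\]
By~\eqref{eq:inv}, $A^{-1}$ is bounded in the norm $\|z\|_*=\sup_le^{-\gamma|l-k|}\|z_l\|$. Hence $\|z'-z\|_*\le C\delta e^{-\gamma r}+C\delta\|z'-z\|_*$, which proves part 2. The same argument without $Q$ gives the same estimate for $\dot z_k$.

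\emph{Part 3.} By~\eqref{eq:lin}, $|f(k,j)|\le C\delta e^{\beta j}$. This gives~\eqref{eq:m}, with $|m|$ in the upper bound, so $m$ is summable. We have $|m|\le|m|W$, and the two sides have equal mass. Thus $|m|$ is invariant. The nonnegative invariant measure $|m|-m$ vanishes at the top nodes, and by irreducibility it vanishes everywhere. Irreducibility then gives $m>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clt}]
\emph{The profile.} Call $k$ a \emph{kink} if $h_{k+1}\ne h_{k-1}$. A half-strip with $I=\Z$ and no kinks is called \emph{flat}. It is unique up to translation.

In $\Sigma$, the numbers $h_{k\pm1}$ are obtained by rounding the concave boundary down to integers of the same parity. So, apart from $O(1)$ columns near $0$, all kinks with $k>0$ go down and all kinks with $k<0$ go up. Each kink changes $(h_k+h_{k+1})/2$ by one. The number of kinks between two columns $k,l$ on the same side of $0$ is therefore $|h_k-h_l|+O(1)$.

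Fix $K$. By~\eqref{eq:h} there are $O(\sqrt L)$ kinks with $|k|\le KL$. Within one column of each kink the boundary crosses an integer height, and these heights are distinct for distinct kinks on the same side. Since $L=o(n)$, the slope of the boundary in this range tends to zero. Hence the least distance between such kinks on the same side tends to infinity.

\emph{The mean.} In the flat half-strip, translation and reflection give $\Ex t_k=\bar t\,(h_{k+1}-h_k)$ for a constant $\bar t=O(\delta)$. In any half-strip put $\epsilon_k=\Ex t_k-\bar t\,(h_{k+1}-h_k)$, and let $d_k$ be the distance from $k$ to the nearest kink or end of $I$. Comparison with the flat half-strip through Lemma~\ref{lem:local} gives $|\epsilon_k|\le C\delta e^{-\gamma d_k}$. Summing and counting kinks, we get
\begin{equation}\label{eq:mean}
\Ex(V_l-V_k)=(\beta+O(\delta))(h_k-h_l)+O(1)\qquad(0\le k\le l\ \text{ or }\ l\le k\le0).
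\end{equation}

Let $\zeta_0=\sum_{k\in\Z}\epsilon_k=O(\delta)$ be computed in the half-strip with $I=\Z$ and a single downward kink. A single upward kink gives $-\zeta_0$, by reflection. Suppose a kink of $\Sigma$ has no other kink or end within distance $3r$. By Lemma~\ref{lem:local}, the $\epsilon_k$ within distance $r$ of it sum to $\pm\zeta_0+O(re^{-\gamma r})$. The terms with $d_k>r$ contribute $O(e^{-\gamma r})$ per kink. Let $r\to\infty$ slowly and put $\zeta=\zeta_0-\bar t$. Uniformly for $|k|\le KL$,
\[
\Ex V_k=(\beta-\zeta+o(1))|h_k|+O(1).
\]
By~\eqref{eq:h}, $L^{-1/2}\Ex V_{\lfloor Ls\rfloor}\to b(\beta-\zeta)|s|^p$ locally uniformly.

\emph{The fluctuations.} We use Gordin's martingale approximation (see~\cite{HH}). Let $\mathcal F_l$ be generated by the displacements in columns up to $l$, and put
\[
\Pi_l=\Ex[\,\cdot\mid\mathcal F_l]-\Ex[\,\cdot\mid\mathcal F_{l-1}],\qquad\Delta_l=\sum_k\Pi_lt_k .
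\]
Resampling column $l$ and applying Lemma~\ref{lem:local} gives $|\Pi_lt_k|\le C\delta e^{-\gamma|k-l|}$. Thus the $\Delta_l$ are martingale differences bounded by $C\delta$, and uniformly in $k\le l$,
\begin{equation}\label{eq:mart}
V_l-V_k=\Ex(V_l-V_k)-\sum_{k\le i<l}\Delta_i+O(\delta).
\end{equation}
Azuma's inequality, with~\eqref{eq:h} and~\eqref{eq:mean}, proves~\eqref{eq:rough}.

If two half-strips agree within distance $r$ of $l$, their values of $\Delta_l$ differ by at most $C\delta e^{-\gamma r/2}$. To see this, use part 2 of Lemma~\ref{lem:local} for $|k-l|\le r/2$ and the bound on $\Pi_lt_k$ for the other $k$. It follows that the covariances of the $\Delta_l^2$ decay exponentially. It also follows that $\Ex\Delta_l^2$ is within $Ce^{-\gamma d_l/2}$ of the value at the corresponding column of the flat half-strip.

Define $\sigma^2=\frac12\Ex(\Delta_0^2+\Delta_1^2)$ in the flat half-strip. Since only $o(L)$ kinks are in range, Chebyshev's inequality gives
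\[
L^{-1}\sum_{-KL\le l<sL}\Delta_l^2\to\sigma^2(s+K)\quad\text{in probability},\qquad|s|\le K .
\]
The martingale invariance principle~\cite[Ch.~4]{HH} says that martingales with uniformly vanishing increments, whose quadratic variations converge in probability to $\sigma^2$ times the elapsed time, converge to $\sigma B$. Together with~\eqref{eq:mart}, this proves~\eqref{eq:clt}.

\emph{The variance is positive.} Clearly $\sigma\le C\delta$. For the lower bound, work in the flat half-strip with $h_0=0$ and $h_{\pm1}=-1$. Let $\dot z=(\dot t,\dot f)$ be as in~\eqref{eq:lin}, and put $\dot\Delta=\sum_k\Pi_0\dot t_k$. Then
\begin{equation}\label{eq:err}
|\Delta_0-\dot\Delta|\le C\sum_k\min(\delta^2,\delta e^{-\gamma|k|})\le C\delta^2\log(1/\delta).
\end{equation}
Each node $x$ has the same total conductance, say $c_x$, to the column on its left as to the column on its right. So $Z=\sum_{e\in\mathsf E_k}c_e$ does not depend on $k$. Put $\alpha_e=a_{xy}-a_{yx}$ for $e=(x,y)\in\mathsf E_k$, and let $F_k$ be the sum of $c_x\dot f(x)$ over column $k$. The $t$-coordinate of $A\dot z=-\Phi(0,a)$ reads
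\[
Z\dot t_k+F_{k+1}-F_k=\sum_{e\in\mathsf E_k}c_e\alpha_e .
\]
Apply $\Pi_0$ and sum over $k$. The locality of $\dot z$ gives $\Pi_0F_k\to0$ as $|k|\to\infty$. Therefore
\[
\dot\Delta=Z^{-1}\sum_{e\in\mathsf E_{-1}\cup\mathsf E_0}c_e\,\Pi_0\alpha_e .
\]

For an edge with $y-x$ in the positive $x_1$ direction, $\theta_{xy}=\delta(\xi_{y,2}-\xi_{x,2})+O(\delta^2)$. Hence
\[
\alpha_e=\frac{g(\theta_{xy})}{g(0)}-\frac{g(\theta_{xy}+\pi)}{g(\pi)}=\delta\,G(\xi_{y,2}-\xi_{x,2})+O(\delta^2).
\]
Here $G(0)=0$ and $G$ is linear on each half-line. By our last assumption on $g$, one of its two slopes is nonzero. For an edge parallel to the $x_2$ axis, the leading term involves only the first coordinates of the displacements.

Let $y$ be the top node of column $0$. It lies on exactly one edge $e=(x,y)$ parallel to the $x_1$ axis, and $e\in\mathsf E_{-1}$. Consequently
\[
\dot\Delta=\delta\,c_eZ^{-1}G(\xi_{y,2}-\xi_{x,2})+\Gamma+O(\delta^2),
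\]
where $\Gamma$ does not depend on $\xi_{y,2}$. Suppose $G(\xi_{y,2}-\xi_{x,2})$ were almost surely a function of $\xi_{x,2}$ alone. By continuity, $G(s-s')=G(0)=0$ for all $s,s'$ in the support of the law. This is impossible, because the support has at least two points. Conditioning on all variables except $\xi_{y,2}$ now gives $\Ex\dot\Delta^2\ge c\delta^2$ for small $\delta$. By~\eqref{eq:err}, $\sigma\ge c\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:barrier}]
For an integer $K\ge1$, let $H_{n,K}$ be the largest barrier of $V$ on $|k|\le\lceil KL\rceil$. The barrier is a continuous functional in the uniform norm. By~\eqref{eq:clt}, $H_{n,K}/\sqrt L$ converges in distribution to the barrier of the limit process on $[-K,K]$.

Let $D_{n,K}$ be the maximum of $V_k-V_l$ over $k,l$ of equal sign with $KL\le|k|\le|l|\le\omega'n$. A triple whose middle point is outside the window has barrier at most $D_{n,K}$. For any other triple, moving the end points into the window loses at most $D_{n,K}$. Hence
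\begin{equation}\label{eq:window}
H_{n,K}\le H_n\le H_{n,K}+D_{n,K}.
\end{equation}

We estimate $D_{n,K}$ on the positive side. The negative side follows by reflection. Let $iL\le k<(i+1)L$ and $l\ge k$. Convexity gives $\varphi'(u)\ge\varphi(u)/u\ge cu^{p-1}$ on $(0,\omega]$. By~\eqref{eq:h}, \eqref{eq:mean} and~\eqref{eq:mart},
\[
V_k-V_l\le C+M_l-M_k-\mu_i(l-k),\qquad M_l=\sum_{0\le r<l}\Delta_r,\qquad\mu_i=c\,i^{p-1}/\sqrt L .
\]
Divide $[iL,(i+1)L)$ into $\lceil i^{p-1}\rceil$ nearly equal pieces. This number is $O(\sqrt L)$, since $iL\le n$. Fix $\lambda\in(0,1)$. By the maximal form of Azuma's inequality, $M$ oscillates by more than $\lambda\sqrt L$ on a given piece with probability at most $C\exp(-c\lambda^2i^{p-1})$.

Let $k'$ be the right end of that piece. We may assume $|\Delta_r|\le1$, so $\exp\big(2\mu_i[M_l-M_{k'}-\mu_i(l-k')]\big)$ is a supermartingale for $l\ge k'$. The probability that the bracket ever exceeds $\lambda\sqrt L$ is thus at most $\exp(-c\lambda i^{p-1})$. A union bound shows that $D_{n,K}>C+2\lambda\sqrt L$ has probability at most
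\[
C\sum_{i\ge K}i^{p-1}\exp(-c\lambda^2i^{p-1}).
\]
This tends to zero as $K\to\infty$, uniformly in $n$.

The same estimate holds for the limit process, with Brownian motion in place of $M$. So its barrier on $\R$ is finite, and by~\eqref{eq:window} it is the limit in distribution of $H_n/\sqrt L$. Rescaling $s$ by the factor $(\sigma/(b(\beta-\zeta)))^{2/(2p-1)}$ turns the limit process into $\kappa Y$ in law.

Finally, a continuous function with zero barrier is monotone on each side of a minimizer. Almost surely $Y$ has a minimizer and is monotone on no interval. Hence $\mathcal H_p>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:attract}]
A node $(k,j)$ with $|k|\le\omega'n$ and $1\le j<\omega n$ has a higher neighbor. Every other node outside $S$ is at distance at least $cn$ from the origin. Suppose that, along a sequence $n\to\infty$, there are such nodes $x_n$ whose graph distance to the set of higher nodes tends to infinity. Along a subsequence, $x_n/n$ tends to a point of $\Omega\setminus\{0\}$. This point must be on the boundary. Its inner normal $\nu$ does not point straight down, because the origin is the only highest point.

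The lattice points $y$ with $y\cdot\nu>0$ form a connected set. This set contains a neighbor of $0$ and a point of positive height. Choose a finite path from $0$ to such a point, with all later nodes in this set. Since the boundary is $C^1$, the translate of this path by $x_n$ lies in $\V$ for large $n$. This is a contradiction, so $S$ is $\ell$-attracting. As $S$ is a path, the graph is connected.

Apply Lemma~\ref{lem:hardy} to functions that vanish on $S$. Since $W^0$ is positive semidefinite on $\ell^2(m^0)$, its restriction to $\V\setminus S$ has norm at most $1-c$. Ratios of values of $m^0$ are at most $e^{Cn}$. By~\eqref{eq:close},
\[
P_x(\tau_S>t)\le e^{Cn}(1+C\delta)^t(1-c)^t\le e^{Cn}(1-c/2)^t
\]
for small $\delta$. Thus $E_x\tau_S\le Cn$ for all $x$, and the same bound holds for $\tau_S^+$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:eig}]
For part 1, let $Wf=\lambda f$ with $\lambda\ne1$ and $\max|f|=1$. Optional stopping gives $|f(x)-f(o)|\le|1-\lambda|T$ for all $x$. The stationary mean of $f$ is zero, so also $|f(o)|\le|1-\lambda|T$. Thus $|1-\lambda|\ge1/(2T)$.

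Every eigenvalue of a stochastic matrix of order $N$ satisfies $1-\operatorname{Re}\lambda\ge|1-\lambda|\sin(\pi/N)$~\cite{DD,KS}. Hence $1-\operatorname{Re}\lambda\ge1/(NT)$. The assumption on the diagonal gives $|\lambda-\frac12|\le\frac12$, that is, $|\lambda|^2\le\operatorname{Re}\lambda$. Therefore $1-|\lambda|\ge1/(2NT)$.

For part 2 we may assume $0<q<1/2$. Let $W_i$ be the restriction of $W$ to $A_i$, and let $\rho_i$ be its Perron root. We have $\sum_t(W_i^t)_{x_ix_i}\ge1/q$ and $(W_i^t)_{x_ix_i}\le\rho_i^t$. So $\rho_i\ge1-q$.

Put $s=1-2q$. Each eigenvalue $\lambda$ of $W_i$ has $\operatorname{Re}(1-s\lambda)^{-1}>0$, so
\[
\sum_{t\ge0}s^t\operatorname{tr}W_i^t\ge\frac1{1-s\rho_i}\ge\frac1{3q}.
\]
Nonnegativity of the entries gives $\operatorname{tr}W^t\ge\operatorname{tr}W_1^t+\operatorname{tr}W_2^t$. Expanding the left side in eigenvalues yields
\[
\frac2{3q}\le\sum_{t\ge0}s^t\operatorname{tr}W^t\le\frac1{2q}+\frac NR ,
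\]
which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:square}]
Let $o$ be the highest corner. Apply Lemma~\ref{lem:hardy} to $f-f(o)$ with $S=\{o\}$. It shows that the self-adjoint operator $W^0$ on $\ell^2(m^0)$ has the simple eigenvalue $1$ and all other eigenvalues in $[0,1-c]$.

By~\eqref{eq:close}, $W-W^0$ has norm at most $C\delta$ on this space. For $s\in[0,1]$, the eigenvalues of $W^0+s(W-W^0)$ therefore lie within $C\delta$ of the spectrum of $W^0$. By continuity in $s$, for small $\delta$ exactly one of them is near $1$. For $W$ this eigenvalue is $1$ itself, so $R\ge c-C\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:clt} and~\ref{lem:barrier}, with probability tending to one,~\eqref{eq:rough} holds and $H_n\le n^{2/3}$. We work on this event.

Let $U$ be the set of nodes $(k,j)$ of $\Sigma$ with $|k|=\lfloor\omega n\rfloor$ or $j\ge\omega n$. The chains on $\V$ and on $\Sigma$ have the same transitions from every node of $\Sigma\setminus U$. Note that $\varphi_*\le\omega$. By~\eqref{eq:m} and~\eqref{eq:rough},
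\[
m(U)\le e^{-\beta\varphi_*n/2+o(n)},\qquad m(y)\ge e^{-\beta\varphi_*n/4-o(n)}\quad(y\in S).
\]
The chain on $\Sigma$ is positive recurrent. During an excursion from $y$, its expected number of visits to any set $U'$ is $m(U')/m(y)$. In particular,
\begin{equation}\label{eq:U}
P^\Sigma_y(\tau_U<\tau_y^+)\le e^{-cn}\qquad(y\in S).
\end{equation}

\emph{Upper bound on $R$.} We may assume $H_n>0$. Let $k_1<k<k_2$ attain $H_n$. Let $A_1$ and $A_2$ be the parts of $\Sigma\setminus U$ strictly to the left and right of column $k$, and let $x_i=(k_i,0)$. An excursion from $x_i$ can leave $A_i$ only through column $k$ or through $U$. By~\eqref{eq:m} and~\eqref{eq:U}, this has probability at most
\[
Ce^{V_{k_i}-V_k}+e^{-cn}\le Ce^{-H_n}.
\]
Part 2 of Lemma~\ref{lem:eig} gives $R\le Cn^2e^{-H_n}$.

\emph{Lower bound on $R$.} Let $o\in S$ lie in a column where $V$ is least among the columns of $S$. Let $y=(k,0)\in S\setminus\{o\}$. Then $V_l\le V_k+H_n$ for every column $l$ between $y$ and $o$.

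We compare with the symmetrized chain, as in~\cite{GL}. Put $\psi(x)=P^\Sigma_x(\tau_y<\tau_o)$. Since $m$ is finite and invariant,
\[
m(y)P_y^\Sigma(\tau_o<\tau_y^+)=\langle\psi,\psi-W^\Sigma\psi\rangle_m=\frac12\sum_{x,x'}m(x)W^\Sigma_{xx'}\big(\psi(x)-\psi(x')\big)^2 .
\]
Keep only the path of top nodes from $y$ to $o$. It has at most $Cn$ edges, each with weight at least $ce^{-V_k-H_n}$, and $\psi$ changes by one along it. The Cauchy--Schwarz inequality gives $P_y^\Sigma(\tau_o<\tau_y^+)\ge ce^{-H_n}/n$. By~\eqref{eq:U}, the same bound holds for the chain on $\V$, with a smaller $c$.

From any starting point, that chain therefore visits each $y\in S$ at most $Cne^{H_n}$ times in expectation before it reaches $o$. There are at most $Cn$ such nodes. By Lemma~\ref{lem:attract}, the expected time until the next visit to $S$ is always at most $Cn$. Hence $\max_xE_x\tau_o\le Cn^3e^{H_n}$, and part 1 of Lemma~\ref{lem:eig} gives $R\ge cn^{-5}e^{-H_n}$.

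The two bounds give $|\log(1/R)-H_n|\le C\log n$. The limit law follows from Lemma~\ref{lem:barrier}. For the last statement, take $p=2$ and use that $N/n^2$ tends to the area of $\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:range}]
The design~\eqref{eq:range} is reversible, with conductances $e^{\beta(v(\hat x)+v(\hat y))/2}\asymp c_{xy}$. Its eigenvalues are nonnegative. By the variational formula for the spectral gap,
\[
R\asymp\min_{f\text{ nonconstant}}\ \frac{\D(f)}{\min_{s\in\R}\sum_xe^{\beta v(x)}(f(x)-s)^2}.
\]
Put $\Lambda=n^{1-1/p}$. Under the measure $e^{\beta v}$ each column has mass at most $C$, while the total mass is at least $c\Lambda$ by~\eqref{eq:h}. After normalization, $u$ therefore has variance at least $c\Lambda^2$. Also $\D(u)$ is at most $C$ times the total mass. Taking $f=u$ gives $R\le C\Lambda^{-2}$.

For the converse, let $f$ vanish at the top node of column $0$. For $0\le k<l\le\omega'n$, convexity gives
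\[
h_k-h_l\ge n\varphi\Big(\frac{l-k}n\Big)-C\ge c\,\frac{l-k}\Lambda-C .
\]
The Cauchy--Schwarz inequality with exponential weights along $S$ then gives
\[
e^{\beta h_l}f(l,0)^2\le C\Lambda\sum_{0\le k<l}e^{-c(l-k)/\Lambda}\,e^{\beta h_k}\big(f(k+1,0)-f(k,0)\big)^2 .
\]
The negative side is treated in the same way. Summing over $l$ yields $\sum_{x\in S}e^{\beta v(x)}f(x)^2\le C\Lambda^2\D(f)$. Lemmas~\ref{lem:hardy} and~\ref{lem:attract} extend this bound to the sum over $\V$. Hence $R\ge c\Lambda^{-2}$.
\end{IEEEproof}

\end{document}
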